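# A Short Proof of Strong Convergence for an Inertial Forward-Backward Algorithm with Linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suantai and Thongsri proposed an inertial viscosity forward-backward algorithm with linesearch for convex bi-level optimization in Hilbert spaces. We give a short, self-contained proof of their strong convergence theorem. As in their work, the inner problem is solvable, its smooth part has a uniformly continuous gradient, the viscosity weights tend to zero and have infinite sum, and the inertial terms are of smaller order than these weights. The proof rests on one observation: the linesearch step makes uniform progress on every bounded closed convex set that contains no minimizer. It uses no subsequence lemma for real sequences, no closedness property of the subdifferential, and no lower bound on the stepsizes. We also correct the first-index case of the a priori estimate that accompanies the theorem.

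*2010 Mathematics Subject Classification.* 90C25, 65K10, 47J25.

*Key words and phrases.* Convex bi-level optimization, Hilbert spaces, forward-backward algorithm, linesearch, viscosity approximation.

## 1. Introduction

In a convex bi-level problem, one convex function selects a point among the minimizers of another. Let $H$ be a real Hilbert space. The outer problem is

$$\min_{x\in\Gamma} g(x), \tag{1.1}$$

where $g:H\to\mathbb R$ is $\rho$-strongly convex and has an $L_g$-Lipschitz gradient. Here $\Gamma$ is the solution set of the inner problem

$$\min_{x\in H}\ \mathbf h(x),\qquad \mathbf h:=h_1+h_2. \tag{1.2}$$

Throughout, we assume that $\Gamma\neq\emptyset$ and that

**(AI)** $h_1:H\to\mathbb R$ is convex and differentiable, with $\nabla h_1$ uniformly continuous on $H$;

**(AII)** $h_2:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semi-continuous.

The forward-backward method [6] for (1.2) iterates the operator

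$$FB_\lambda:=\operatorname{prox}_{\lambda h_2}(I-\lambda\nabla h_1),\qquad\lambda>0.$$

Inertial terms go back to Polyak [10], and Beck and Teboulle [3] used them to accelerate this method. Sabach and Shtern [11] solved (1.1) by combining $FB_\lambda$ with the viscosity method of Moudafi [8]. Shehu, Vuong and Zemkoho [14] then added inertia. The analyses in [3, 11, 14] require $\nabla h_1$ to be Lipschitz continuous.

Bello Cruz and Nghia [4] avoided this requirement for (1.2) with a linesearch of the type introduced by Tseng [18]; see also Salzo [13]. Kankam, Pholasa and Cholamjiak [5] gave a two-step version, which Suantai, Jailoka and Hanjing [15] modified as follows. For $x\in H$ and $\lambda>0$, put $z=FB_\lambda(x)$, $y=FB_\lambda(z)$ and

$$D_\lambda(x):=\|x-z\|+\|z-y\|,$$

$$G_\lambda(x):=\|\nabla h_1(x)-\nabla h_1(z)\|+\|\nabla h_1(z)-\nabla h_1(y)\|.$$

> **Algorithm 1** (the linesearch of [15], called Linesearch(3) in [16]).
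>
> **Input:** $x\in H$, $\sigma>0$, $\theta\in(0,1)$, $\delta>0$.
>
> **Output:** the first number $\lambda=\alpha(x)$ in the list $\sigma,\sigma\theta,\sigma\theta^2,\dots$ such that
> $$\lambda G_\lambda(x)\le 2\delta D_\lambda(x). \tag{1.3}$$

Suantai and Thongsri [16] combined this linesearch with inertial and viscosity steps. Their main result [16, Theorem 3.1] is the strong convergence of the resulting algorithm. Their proof uses the subsequence lemma of Saejung and Yotkaew [12] and the weak-strong closedness of the graph of $\partial\mathbf h$. Their stepsize condition is printed as $\sup_k\alpha_k\ge\alpha>0$, which always holds, but it is used in [16, (3.37)] as a positive lower bound. Such a bound can fail under (AI), as Example 4.2 shows.

Our aim is a simpler proof that needs no stepsize condition and therefore covers both readings. We show that, on a bounded closed convex set disjoint from $\Gamma$, the linesearch behaves as if $\nabla h_1$ were Lipschitz continuous. Applying this to the intersection of a ball and a half-space gives a linear recursion for the whole sequence of squared errors.

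Section 2 lists the elementary facts we need. Section 3 contains the proof and compares it with earlier arguments. Section 4 gives two applications, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The following facts can be found in [2].

Bounded closed convex subsets of $H$ are weakly sequentially compact. The function $\mathbf h$ is weakly lower semi-continuous, and $\Gamma$ is closed and convex. The forward-backward operator is characterized by

$$v=FB_\lambda(u)\iff \frac{u-v}{\lambda}-\nabla h_1(u)\in\partial h_2(v). \tag{2.4}$$

In particular, $FB_\lambda$ fixes every point of $\Gamma$.

If $S:H\to H$ is a contraction and $P_\Gamma$ is the metric projection onto $\Gamma$, then $P_\Gamma S$ has a unique fixed point $p^*$. It satisfies

$$\langle S(p^*)-p^*,\,p-p^*\rangle\le0\qquad\text{for all }p\in\Gamma. \tag{2.5}$$

We also need a known form of uniform continuity; see Vanderbei [19].

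**Lemma 2.1.** *For every $\varepsilon>0$ there is $L>0$ such that*

$$\|\nabla h_1(u)-\nabla h_1(v)\|\le\varepsilon+L\|u-v\|\qquad\text{for all }u,v\in H. \tag{2.6}$$

*Proof.* Choose $r>0$ so that $\nabla h_1$ changes by at most $\varepsilon$ between points at distance at most $r$. Cut the segment $[u,v]$ into $1+\lfloor\|u-v\|/r\rfloor$ equal pieces. The triangle inequality gives (2.6) with $L=\varepsilon/r$. □

## 3. Main results

> **Algorithm 2** ([16, Algorithm 7]).
>
> **Initialization.** Take $x_1=y_0\in H$, $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,1/8)$, positive sequences $\{\gamma_k\}$ and $\{\tau_k\}$, and a contraction $S:H\to H$ with coefficient $\eta\in(0,1)$. Put $t_1=0$ and $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\big)/2$.
>
> **Step 1.** With $\alpha_k=\alpha(x_k)$ from Algorithm 1, compute
> $$z_k=FB_{\alpha_k}(x_k),\qquad y_k=FB_{\alpha_k}(z_k).$$
>
> **Step 2.** With the convention $\tau_k/0=+\infty$, compute
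> $$\beta_k=\min\Big\{\frac{t_k-1}{t_{k+1}},\ \frac{\tau_k}{\|y_k-y_{k-1}\|}\Big\},$$
> $$x_{k+1}=(1-\gamma_k)\big(y_k+\beta_k(y_k-y_{k-1})\big)+\gamma_kS(y_k). \tag{3.7}$$

Since $t_k\ge1$ for $k\ge2$, we have

$$\beta_k\ge0\quad\text{and}\quad\beta_k\|y_k-y_{k-1}\|\le\tau_k\qquad(k\ge2). \tag{3.8}$$

The first lemma is the usual descent estimate. It condenses the computations in [4, Proposition 4.1] and [16, Lemma 3.4]. Put $\nu:=\frac12-4\delta>0$.

**Lemma 3.2.** *Let $p\in\Gamma$ and $\lambda>0$. If $u\in H$ and $v=FB_\lambda(u)$, then*

$$0\le\mathbf h(v)-\mathbf h(p)\le\frac1\lambda\langle u-v,v-p\rangle+\langle\nabla h_1(u)-\nabla h_1(v),u-v\rangle. \tag{3.9}$$

*If $x$ and $\lambda$ satisfy (1.3), then $y=FB_\lambda(FB_\lambda(x))$ satisfies*

$$\|y-p\|^2\le\|x-p\|^2-\nu D_\lambda(x)^2. \tag{3.10}$$

*Proof.* By (2.4) and the convexity of $h_1$,

$$\begin{aligned}
h_2(v)-h_2(p)&\le\langle\lambda^{-1}(u-v)-\nabla h_1(u),\,v-p\rangle,\\
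h_1(v)-h_1(u)&\le\langle\nabla h_1(v),\,v-u\rangle,\\
h_1(u)-h_1(p)&\le\langle\nabla h_1(u),\,u-p\rangle.
\end{aligned}$$

Adding these gives (3.9). Since $2\langle u-v,v-p\rangle=\|u-p\|^2-\|v-p\|^2-\|u-v\|^2$, it follows that

$$\|v-p\|^2\le\|u-p\|^2-\|u-v\|^2+2\lambda\|\nabla h_1(u)-\nabla h_1(v)\|\,\|u-v\|.$$

Add this inequality for $(u,v)=(x,z)$ and $(u,v)=(z,y)$, where $z=FB_\lambda(x)$. Using $\|x-z\|^2+\|z-y\|^2\ge\frac12D_\lambda(x)^2$, we get

$$\|y-p\|^2\le\|x-p\|^2-\tfrac12D_\lambda(x)^2+2\lambda G_\lambda(x)D_\lambda(x).$$

Now (1.3) gives (3.10). □

The next lemma is the key step.

**Lemma 3.3.** *Let $K\subset H$ be bounded, closed and convex, with $K\cap\Gamma=\emptyset$. Then Algorithm 1 terminates at every $x\in K$, and there is $m>0$ such that $D_{\alpha(x)}(x)\ge m$ for all $x\in K$.*

*Proof.* We claim that, for some $c>0$,

$$D_\lambda(x)\ge c\lambda\qquad\text{for all }x\in K,\ \lambda\in(0,\sigma]. \tag{3.11}$$

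Otherwise there are $u_n\in K$ and $\lambda_n\in(0,\sigma]$ such that $v_n=FB_{\lambda_n}(u_n)$ satisfies $(u_n-v_n)/\lambda_n\to0$. We may assume that $u_n\rightharpoonup w\in K$. Since $u_n-v_n\to0$, the sequence $\{v_n\}$ is bounded and $v_n\rightharpoonup w$. By (3.9) and (AI), $\mathbf h(v_n)\to\min\mathbf h$. Weak lower semi-continuity gives $w\in\Gamma$, a contradiction.

Take $L$ from Lemma 2.1 with $\varepsilon=\delta c/2$. For $x\in K$ and $\lambda\in(0,\sigma]$, (2.6) and (3.11) give

$$\lambda G_\lambda(x)\le\delta c\lambda+\lambda LD_\lambda(x)\le(\delta+\lambda L)D_\lambda(x).$$

So every trial step $\lambda\le\delta/L$ satisfies (1.3). The linesearch therefore terminates with $\alpha(x)\ge\min\{\sigma,\theta\delta/L\}$. By (3.11), we can take $m=c\min\{\sigma,\theta\delta/L\}$. □

Taking $K=\{x\}$ shows that the linesearch terminates at every $x\notin\Gamma$. At $x\in\Gamma$, both sides of (1.3) vanish. Hence Algorithm 2 is well defined.

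**Theorem 3.1.** *Assume (AI), (AII) and $\Gamma\neq\emptyset$. Let $\{x_k\}$ be generated by Algorithm 2 with $\gamma_k\in(0,1]$.*

(i) *For all $p\in\Gamma$ and $k\ge1$,*

$$\|x_{k+1}-p\|\le\max\left\{\|x_k-p\|,\ \frac{\frac{|\beta_k|}{\gamma_k}\|y_k-y_{k-1}\|+\|S(p)-p\|}{1-\eta}\right\}. \tag{3.12}$$

(ii) *If $\gamma_k\to0$, $\sum_k\gamma_k=\infty$ and $\tau_k/\gamma_k\to0$, then $\{x_k\}$ converges strongly to the point $p^*\in\Gamma$ with $p^*=P_\Gamma S(p^*)$.*

*Proof.* Put $\kappa=1-\eta$ and $e_k=(1-\gamma_k)\beta_k(y_k-y_{k-1})$. Then (3.7) reads

$$x_{k+1}=(1-\gamma_k)y_k+\gamma_kS(y_k)+e_k. \tag{3.13}$$

(i) By (3.10), $\|y_k-p\|\le\|x_k-p\|$. Since $\|S(y_k)-p\|\le\eta\|y_k-p\|+\|S(p)-p\|$, we obtain

$$\|x_{k+1}-p\|\le(1-\kappa\gamma_k)\|x_k-p\|+\kappa\gamma_k\,\frac{\|e_k\|/\gamma_k+\|S(p)-p\|}{\kappa}.$$

The right-hand side is a convex combination, so (3.12) follows.

(ii) Write $q=S(p^*)-p^*$, $a_k=\|x_k-p^*\|^2$ and $d_k=D_{\alpha_k}(x_k)$. By (3.8), $\|e_k\|=o(\gamma_k)$ and the second entry of the maximum in (3.12) is bounded in $k$. Hence there is $R>0$ with $\|y_k-p^*\|\le\|x_k-p^*\|\le R$ for all $k$, and $\{S(y_k)\}$ is bounded as well. Expanding the square in (3.13) and using that $S$ is a contraction, we get

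$$\begin{aligned}
a_{k+1}&=\|y_k-p^*\|^2+2\gamma_k\langle S(y_k)-y_k,\,y_k-p^*\rangle+o(\gamma_k)\\
&\le(1-2\kappa\gamma_k)\|y_k-p^*\|^2+2\gamma_k\langle q,y_k-p^*\rangle+o(\gamma_k).
\end{aligned} \tag{3.14}$$

Fix $\varepsilon>0$. By (2.5), the bounded closed convex set

$$K=\{x\in H:\ \|x-p^*\|\le R,\ \langle q,x-p^*\rangle\ge\varepsilon\}$$

is disjoint from $\Gamma$. Take $m$ from Lemma 3.3. If $x_k\notin K$, then $\langle q,x_k-p^*\rangle<\varepsilon$. If $x_k\in K$, then $\langle q,x_k-p^*\rangle\le\|q\|R\le\|q\|Rd_k/m$. Since $\|y_k-x_k\|\le d_k$, we have for every $k$

$$\langle q,y_k-p^*\rangle\le\varepsilon+Cd_k,\qquad C:=\|q\|(1+R/m). \tag{3.15}$$

For large $k$ we have $1-2\kappa\gamma_k\ge\frac12$. Inserting (3.10) and (3.15) into (3.14) then gives

$$a_{k+1}\le(1-2\kappa\gamma_k)a_k+2\varepsilon\gamma_k+\Big(2C\gamma_kd_k-\frac\nu2d_k^2\Big)+o(\gamma_k).$$

By completing the square, the term in large parentheses is at most $2C^2\gamma_k^2/\nu=o(\gamma_k)$. So for all large $k$ we have $a_{k+1}\le(1-2\kappa\gamma_k)a_k+4\varepsilon\gamma_k$, that is,

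$$a_{k+1}-\frac{2\varepsilon}\kappa\le(1-2\kappa\gamma_k)\Big(a_k-\frac{2\varepsilon}\kappa\Big).$$

Iterate this from a large index $N$. Since $\sum_k\gamma_k=\infty$, we have $\prod_{k\ge N}(1-2\kappa\gamma_k)=0$, and hence $\limsup_ka_k\le2\varepsilon/\kappa$. As $\varepsilon$ was arbitrary, $x_k\to p^*$. □

The bi-level result [16, Theorem 3.2] follows by the standard choice of $S$ from [11]. The range of $s$ below contains the range $(0,2/(\rho+L_g))$ used in [16].

**Theorem 3.2.** *Let $g:H\to\mathbb R$ be $\rho$-strongly convex with an $L_g$-Lipschitz gradient, and let $0<s<2/L_g$. Then $S=I-s\nabla g$ is a contraction. With this $S$, and under the hypotheses of Theorem 3.1(ii), $\{x_k\}$ converges strongly to the unique solution of (1.1).*

*Proof.* Let $u,v\in H$ and $\Delta=\nabla g(u)-\nabla g(v)$. The Baillon–Haddad theorem [2, Corollary 18.16] states that $\|\Delta\|^2\le L_g\langle\Delta,u-v\rangle$. Strong convexity gives $\langle\Delta,u-v\rangle\ge\rho\|u-v\|^2$. Thus

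$$\begin{aligned}\|S(u)-S(v)\|^2&\le\|u-v\|^2-s(2-sL_g)\langle\Delta,u-v\rangle\\&\le\big(1-s\rho(2-sL_g)\big)\|u-v\|^2,\end{aligned}$$

so $S$ is a contraction. By Theorem 3.1, $x_k\to p^*$. For $p\in\Gamma$, (2.5) reads $\langle\nabla g(p^*),p-p^*\rangle\ge0$. Hence $g(p)\ge g(p^*)+\frac\rho2\|p-p^*\|^2$. □

**Remark 3.1 (the statement in [16]).** Part (ii) of Theorem 3.1 is [16, Theorem 3.1(ii)] without the stepsize condition. Part (i) is printed in [16] with $\beta_k$ in place of $|\beta_k|$, and its proof there tacitly uses $\gamma_k\le1$. By (3.8), the two estimates coincide for $k\ge2$. However, $\beta_1=-1$, and neither adjustment can simply be omitted.

To see this, take $H=\mathbb R$, $h_1=0$, $h_2=|\cdot|$, $S\equiv2$, $\eta=\frac12$, $\sigma=1$, $x_1=1$ and $\gamma_1=\frac12$. Then $\Gamma=\{0\}$, $y_1=0$ and $x_2=\frac32$, while the printed bound is $1$. Next, $y_2=0$ and $x_3=2\gamma_2$, which exceeds the bound $4$ if $\gamma_2>2$ is allowed.

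**Remark 3.2 (comparison with earlier proofs).** After the descent estimate, the shortest route to Theorem 3.1 that we can assemble from the literature needs three separate arguments.

1. One proves that the linesearch terminates, as in [4, Lemma 3.1].
2. One shows that weak cluster points of subsequences with $d_k\to0$ lie in $\Gamma$. In [16] this uses the closedness of the graph of $\partial\mathbf h$ and a lower bound on the stepsizes. Without that bound, one adds a second case that analyzes the last rejected trial step, as in the weak convergence proof of [4, Theorem 4.2].
3. One passes from these subsequences to the whole sequence by a lemma on real sequences, such as those of Maingé [7] or Saejung and Yotkaew [12]. Recent short variants are [1, Lemma 3.1] and [17, Lemma 2.2].

Here Lemma 3.3 does the work of the first two arguments, and its consequence (3.15) makes the third unnecessary. Weak compactness is used once, and no subsequence of the iterates is ever taken.

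Several ingredients have precedents. Uniform progress away from the solution set is the idea behind the quasi-shrinking mappings of Yamada and Ogura [21]. Their definition concerns points at a given distance from the fixed point set, whereas Lemma 3.3 concerns convex sets, where weak compactness applies in any dimension. Treating a non-Lipschitz gradient as Lipschitz up to a small error is familiar from Nesterov's universal methods [9]. Keeping the negative descent term inside the scalar recursion also occurs in the proof of [17, Lemma 2.2], which is the closest argument to our last step. The final iteration is the elementary case of Xu's lemma [20].

## 4. Applications

**Example 4.1.** The classification experiments in [16] use the finite-dimensional model

$$h_1(\xi)=\|A\xi-b\|_2^2,\qquad h_2(\xi)=\mu\|\xi\|_1,\qquad g(\xi)=\tfrac12\|\xi\|_2^2,$$

where $A$ is the hidden-layer matrix of an extreme learning machine, $b$ is the target and $\mu>0$. Conditions (AI) and (AII) hold, and $\Gamma\ne\emptyset$ because $\mathbf h$ is continuous and coercive. Let $S=(1-s)I$ with $0<s<2$, and let $\gamma_k$ and $\tau_k$ be as in Theorem 3.1(ii). By Theorem 3.2, the iterates converge to the minimizer of $\mathbf h$ with the least Euclidean norm.

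The second example shows that Theorem 3.1 covers cases in which the stepsizes have no positive lower bound. Bello Cruz and Nghia [4] exhibited the same phenomenon for their linesearches.

**Example 4.2.** Let $H=\mathbb R$, $h_1(x)=\frac23|x|^{3/2}$, $h_2=0$ and $S\equiv1$, with any parameters as in Theorem 3.1(ii). The derivative $h_1'(x)=\operatorname{sgn}(x)\sqrt{|x|}$ is uniformly continuous and $\Gamma=\{0\}$. Hence $x_k\to0$. By (3.10), $d_k\to0$, and so $r_k:=\max\{|x_k|,|z_k|,|y_k|\}\to0$.

If $x_{k-1}=x_k=0$, then $x_{k+1}=\gamma_k\ne0$. Thus $x_k\neq0$, and consequently $d_k>0$, for infinitely many $k$. On $[-r,r]$ we have $|h_1'(u)-h_1'(v)|\ge|u-v|/(2\sqrt r)$. For these $k$, the test (1.3) therefore forces $\alpha_k\le4\delta\sqrt{r_k}$. It follows that $\inf_k\alpha_k=0$.

## 5. Conclusions

Under (AI), (AII), $\Gamma\neq\emptyset$ and the original conditions on $\gamma_k$ and $\tau_k$, the strong convergence theorem of Suantai and Thongsri follows from a descent estimate and one uniform progress lemma. That lemma also shows that the linesearch terminates and removes the need for any assumption on the stepsizes it produces.
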